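# The leading term of the minimax prediction risk for Gaussian graphical models and linear subfamilies of Wishart distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax Kullback–Leibler risk of prediction is known exactly for the Wishart family, because that family is conditionally reducible. We consider centered real normal models whose precision matrix ranges over all positive definite elements of a known $n$-dimensional linear space of $r\times r$ matrices. These include all Gaussian graphical models, decomposable or not. For predicting $N$ observations from $M$ observations, we prove that the minimax risk is always at least $\frac n2\log(1+N/M)$. The ratio of the minimax risk to this quantity tends to one, uniformly in $N$, in two regimes. For a graph of treewidth $w$, it suffices that $M/(w+1)\to\infty$, whatever the number of variables. For an arbitrary linear space, it suffices that $M/\{\sqrt n\log^4(2rM)\}\to\infty$. No bound on eigenvalues is assumed. The unrestricted Wishart family shows that the first condition cannot be weakened, and that the second cannot be weakened beyond its logarithmic factor.

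*Keywords:* Conditional reducibility; Gaussian graphical model; Linear concentration model; Minimax risk; Predictive distribution; Wishart distribution

## 1. Introduction

Linear restrictions on the precision matrix are a classical way to reduce the number of parameters of a multivariate normal distribution (see [3, 12]). The main example is the Gaussian graphical model, in which the entries corresponding to missing edges are zero. Each such restriction defines a natural exponential subfamily of the Wishart family.

We study the prediction of $N$ future observations from $M$ current observations under the Kullback–Leibler loss (see [1]). For an $n$-dimensional normal mean with known covariance, the minimax risk is exactly

$$\frac n2\log\Bigl(1+\frac NM\Bigr)$$

(see [19]). Its asymptotic counterparts for regular models of fixed dimension are well understood (see [4, 9]). Such expansions do not determine a supremum over an unbounded cone of precision matrices. They also do not say how large $M$ must be when $n$ grows.

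Oda and Komaki [21] resolved both difficulties for the unrestricted Wishart family. Using its conditional reducibility (see [10]), they calculated the risks of a class of enriched conjugate priors in closed form. The right invariant prior of the triangular group is the best in the class and is minimax, and its normalized risk has leading term $n/2$. For a non-decomposable graph, the likelihood does not split into separately parameterized regressions on parents, and this calculation is unavailable.

Earlier results for general graphs concern other questions. Devroye, Mehrabian and Reddad [13] found the minimax rate $\min\{1,\sqrt{n/M}\}$ in total variation, up to constant factors. That loss is bounded, so the rate says nothing about $M\ll n$. Error bounds for penalized likelihood estimators usually assume bounded eigenvalues (see [24]). Likelihood asymptotics in exponential families of growing dimension require $n$ to be small relative to $M$ (see [23]). The literature on maximum likelihood thresholds determines when an estimator exists, but not its risk (see [7, 8]). Treewidth and sparse Cholesky factors were used in [16] to remove condition numbers from bounds for sparse regression.

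In this paper, we identify the minimax risk, including its leading constant, without conditional reducibility. The observations are real and centered, and the linear space is known. Let $\mathrm{NR}$ be the minimax risk divided by $\frac n2\log(1+N/M)$, and let $C$ be a universal constant.

- For every linear space and all $M,N\ge1$, we have $\mathrm{NR}\ge1$ (Theorem 1).
- For a graph of treewidth $w$, we have $\mathrm{NR}\le1+C\{(w+\log 2M)/M\}^{1/2}$ when the quantity in braces is small enough (Theorem 2).
- For every linear space of $r\times r$ matrices, we have $\mathrm{NR}\le1+C\{\sqrt n\log^4(2rM)/M\}^{1/6}$ when the quantity in braces is small enough (Theorem 3).

Thus each parameter asymptotically costs as much as a normal mean, even when there are far more parameters than observations. Conditional reducibility remains the reason. Every linear subfamily has a conditionally reducible limit of the same dimension at the boundary of its cone, which gives the lower bound. The subfamily also becomes locally reducible when a negligible number of parameters is added, which gives the general upper bound.

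The paper is organized as follows. Section 2 sets up the prediction problem. Section 3 treats conditional reducibility at the boundary and proves the lower bound. Section 4 treats graphical models. Section 5 describes the approximate conditional reducibility of a general subfamily, and Section 6 uses it to determine the risk. The propositions are proved in the appendices.

## 2. Bayesian prediction for linear subfamilies of Wishart distributions

Let $S_r$ be the space of real symmetric $r\times r$ matrices. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and denote the determinant, operator norm and Frobenius norm by $|A|$, $\|A\|$ and $\|A\|_F$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

Let $L\subset S_r$ be a linear space of dimension $n$ whose set $L^+$ of positive definite elements is nonempty. Let $p_K$ denote the density of $N_r(0,K^{-1})$, or of a sample from it. We observe $X=(x_1,\dots,x_M)$ and predict an independent sample $Y=(y_1,\dots,y_N)$. The minimax risk and its normalization are

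$$R_{M,N}(L):=\inf_q\sup_{K\in L^+}\mathbb E_K\log\frac{p_K(Y)}{q(Y\mid X)},\qquad \mathrm{NR}_{M,N}(L):=\frac{R_{M,N}(L)}{\frac n2\log(1+N/M)},$$

where $q$ ranges over all predictive densities. If $M,N\ge r$, sufficiency reduces this to the problem of [21] with $\mu=M/2$ and $\nu=N/2$, the natural parameter being restricted to $L$.

The Bayes risk of a proper prior is the conditional mutual information $\mathcal I(K;Y\mid X)$ (see [1]). We use the following form of the minimax theorem.

**Lemma 1.** *$R_{M,N}(L)$ is the supremum of $\mathcal I(K;Y\mid X)$ over finitely supported priors on $L^+$.*

*Proof.* See Appendix A. ∎

Predicting one observation at a time gives

$$R_{M,N}(L)\le\sum_{j=M}^{M+N-1}R_{j,1}(L),\qquad\text{and}\qquad\sum_{j=M}^{M+N-1}\frac1j\le\Bigl(1+\frac1M\Bigr)\log\Bigl(1+\frac NM\Bigr).\tag{1}$$

It is therefore enough to prove upper bounds for $N=1$.

For the unrestricted family and $M,N\ge r$, Proposition 2 and Section 8 of [21] give

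$$R_{M,N}(S_r)=\sum_{j=0}^{r-1}\int_{(M-j)/2}^{(M+N-j)/2}\Bigl\{a\psi'(a)-1+\frac{r-1-j}{2}\psi'(a)\Bigr\}da\;\ge\;\sum_{j=0}^{r-1}\frac{r-j}{2}\log\Bigl(1+\frac N{M-j}\Bigr).\tag{2}$$

Here $\psi$ is the digamma function, and we used $\psi'(a)>1/a+1/(2a^2)$. Since $\log\{1+M/(M-j)\}\ge\log2+j/(2M)$, it follows that

$$\mathrm{NR}_{M,M}(S_r)\ge1+\frac{r-1}{6M}\qquad(M\ge r).\tag{3}$$

A change of variables $x\mapsto gx$ replaces $L$ by $g^{-\top}Lg^{-1}$ and preserves all risks. When analyzing a fixed true parameter, we may thus *normalize* it to be $I$. Put

$$D(K,K'):=\operatorname{tr}(K^{-1}K')-\log|K^{-1}K'|-r=2\,\mathrm{KL}(p_K\|p_{K'}),\qquad D(K'):=D(I,K').$$

For the second-moment matrix $S$ of $m$ observations, put $f_S(K):=\langle S,K\rangle-\log|K|$. After normalization, with $\Delta:=I-S$,

$$f_S(K')-f_S(I)=D(K')-\langle\Delta,K'-I\rangle,\qquad\mathbb E\|P\Delta\|_F^2=\frac{2\operatorname{rank}P}{m},\tag{4}$$

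for every orthogonal projection $P$ on $S_r$.

Finally, suppose that $K$ is drawn from a prior, and that $K'$ is drawn from the posterior independently of $K$ given $X$. Then $(K,K',X)$ and $(K',K,X)$ have the same distribution. We call this property *exchangeability*; it is also known as the Nishimori identity (see [20]).

## 3. Conditional reducibility at the boundary of the parameter space

In this section, we show that every linear subfamily has a limit consisting of a regression and a smaller linear subfamily, with no loss of dimension. The next proposition is related to the generic nondegeneracy of semidefinite programs (see [2]).

**Proposition 1.** *Let $n\ge2$. There are linear coordinates $x=(u,z)\in\mathbb R^k\times\mathbb R^{r-k}$, with $0<k<r$, in which $K_0:=\operatorname{diag}(I_k,0)$ belongs to $L$ and the spaces*

$$L':=\{A_{zz}:A\in L\},\qquad\mathcal B:=\{A_{uz}:A\in L,\ A_{zz}=0\}$$

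*satisfy $n=1+\dim\mathcal B+\dim L'$ and $B^\top B\in L'$ for every $B\in\mathcal B$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every $L$ and all $M,N\ge1$,*

$$R_{M,N}(L)\ge\frac n2\log\Bigl(1+\frac NM\Bigr).$$

*Proof.* We use induction on $n$. If $n=1$, the model is $N_r(0,\sigma^2I)$ after normalization. Its minimax risk is $R_{rM,rN}(S_1)$, so (2) applies.

Let $n\ge2$, and use the coordinates of Proposition 1. Define

$$L_0:=\left\{\begin{bmatrix}aI_k&B\\B^\top&\Omega\end{bmatrix}:a\in\mathbb R,\ B\in\mathcal B,\ \Omega\in L'\right\}.$$

Given $(a,B,\Omega)$, choose $A_1,A_2\in L$ with $(A_1)_{zz}=0$, $(A_1)_{uz}=B$ and $(A_2)_{zz}=\Omega$. With $g_t:=\operatorname{diag}(t^{-1}I_k,I)$, the matrix $g_t(at^2K_0+tA_1+A_2)g_t$ converges to the corresponding element of $L_0$ as $t\to\infty$. The Bayes risk $\mathcal I(K;X,Y)-\mathcal I(K;X)$ of a finitely supported prior is continuous in its support points. Lemma 1 therefore gives $R_{M,N}(L)\ge R_{M,N}(L_0)$.

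Because $B^\top B\in L'$, the model $L_0$ contains the conditionally reducible family

$$z\sim N(0,\Omega^{-1}),\qquad u\mid z\sim N(Bz,\sigma^2I_k),\qquad\Omega\in L'^+,\ B\in\mathcal B,\ \sigma>0.$$

Give $\Omega$ and $\sigma$ independent finitely supported priors. Given these, let $B$ be centered normal on $\mathcal B$ with covariance $\tau^2\sigma^2I$. Write $\mathbf z=(X_z,Y_z)$. By the chain rule, the Bayes risk equals

$$\mathcal I(\Omega;Y_z\mid X_z)+\mathcal I(\sigma;Y_u\mid X_u,\mathbf z)+\mathcal I(B;Y_u\mid X_u,\mathbf z,\sigma).$$

By Lemma 1, the supremum of the first term is $R_{M,N}(L')$.

Given $\mathbf z$ and $\sigma$, the vector $(X_u,Y_u)$ is centered normal, and its covariance is $\sigma^2$ times a known matrix. A known lower triangular transformation turns this matrix into the identity. Hence the second term does not depend on $\tau$ or on the prior of $\Omega$. Its supremum is $R_{kM,kN}(S_1)\ge\frac12\log(1+N/M)$.

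Let $U_j$ be the matrix of the quadratic form $B\mapsto\sum_{i\le j}|Bz_i|^2$ on $\mathcal B$. The third term is

$$\frac12\,\mathbb E\log\frac{|\tau^{-2}I+U_{M+N}|}{|\tau^{-2}I+U_M|}.$$

If $U_M$ is singular, then almost surely $U_{M+1}$ has larger rank. If this happens with positive probability, Fatou's lemma shows that the third term tends to infinity as $\tau\to\infty$. Otherwise, we use $\mathbb E[U_M\mid U_{M+N}]=\frac M{M+N}U_{M+N}$. Jensen's inequality and Fatou's lemma then show that its lower limit is at least $\frac12\dim\mathcal B\,\log(1+N/M)$.

We conclude that

$$R_{M,N}(L)\ge R_{M,N}(L')+\frac{1+\dim\mathcal B}{2}\log\Bigl(1+\frac NM\Bigr),$$

which completes the induction. ∎

## 4. Behavior of the minimax risk for graphical models

For a graph $G$ on $r$ vertices, let $L_G$ consist of the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Then $n$ is the number of vertices plus the number of edges. The treewidth of $G$ is the smallest $w$ such that $G$ is contained in a decomposable graph whose cliques have at most $w+1$ vertices.

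Predicting within such a decomposable cover wastes parameters. For a cycle, it uses at least $3r-3$ parameters instead of $2r$. We use the cover only to supply coordinates in which to take a posterior mean.

**Theorem 2.** *Let $G$ have treewidth $w$, and put $\varepsilon:=\{(w+\log2M)/M\}^{1/2}$. If $\varepsilon\le c$, then for every $N\ge1$,*

$$1\le\mathrm{NR}_{M,N}(L_G)\le1+C\varepsilon.$$

*Proof.* The quantity $\varepsilon$ decreases in $M$ for $M\ge2$. By Theorem 1, Lemma 1 and (1), it suffices to bound the Bayes risk of a finitely supported prior for $N=1$.

*Coordinates.* Order the vertices so that, in an optimal decomposable cover, the set $V_i$ consisting of $i$ and its earlier neighbors is a clique. Eliminating the vertices in reverse order writes each $K\in L_G^+$ as $T^\top T$. Here $T$ is lower triangular with positive diagonal, and its $i$th row $t_i$ is supported on $V_i$. Let $\Sigma_i$ and $S_i$ be the $V_i\times V_i$ blocks of $K^{-1}$ and $S$. Since $t_i^\top x$ is the standardized residual of the $i$th variable given its earlier neighbors, $t_{ii}^2=(\Sigma_i^{-1})_{ii}$.

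Let $K'=T'^\top T'$ be a posterior draw, and let $\bar T:=\mathbb E[T\mid X]$. We predict with $p_{\bar K}$, where $\bar K:=\bar T^\top\bar T$.

Let $T^*$ stand for either $T'$ or $\bar T$, and put $B^*:=T^*T^{-1}-I$. This matrix is lower triangular, with rows $b_i^*=T^{-\top}(t_i^*-t_i)$. We have

$$D(K,K^*)=\sum_i\bigl[\,|b_i^*|^2+2\{b^*_{ii}-\log(1+b^*_{ii})\}\bigr].\tag{5}$$

For a positive definite matrix $A$ indexed by $V_i$, define the quadratic form

$$Q_A(v):=v^\top Av+\frac{v_i^2}{(A^{-1})_{ii}}.$$

It is increasing and homogeneous in $A$. Moreover, $Q_{\Sigma_i}(t_i)=2$ and $Q_{\Sigma_i}(t_i^*-t_i)=|b_i^*|^2+b_{ii}^{*2}$.

*Error terms.* Normalize $K$ by $x\mapsto Tx$, and let $\tilde\Delta$ be the orthogonal projection of $\Delta$ onto the normalized model space. Define:

- $\gamma_i$, the maximum of $|v^\top\tilde\Delta v|$ over unit vectors in $T^{-\top}\mathbb R^{V_i}$;
- $\xi_i$, the smallest number such that $(1+\xi_i)^{-1}\Sigma_i\preceq S_i\preceq(1+\xi_i)\Sigma_i$;
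- $\xi_i'$, the same quantity with $K'$ in place of $K$, and $\bar\xi_i:=\mathbb E[\xi'_i\mid X]$.

For $p\ge1$ and $M\ge C(w+1+p)$, all four variables have $L^p$ norm at most $C\sqrt{(w+1+p)/M}$. For $\xi_i$, this follows from the standard tail bounds for the extreme singular values of a Gaussian matrix ([11, Theorem II.13] and [14, Proposition A.3]). Exchangeability and Jensen's inequality transfer the bound to $\xi_i'$ and $\bar\xi_i$. For $\gamma_i$, note that $v^\top\tilde\Delta v=\langle\Delta,A_v\rangle$, where $A_v$ is the projection of $vv^\top$ and so $\|A_v\|_F\le1$. Bernstein's inequality on a $1/4$-net of size $9^{w+1}$ gives the bound.

Put $1+\zeta_i:=(1+\xi_i)(1+\xi_i')(1+\bar\xi_i)(1+\gamma_i)$ and $\theta_i:=(1+\zeta_i)^2-1$. With $p:=4+2\log M$, Hölder's inequality gives $\|\theta_i\|_{L^p}\le C\varepsilon$.

Compare $t_{ii}$ and $t_{ii}^*$ with $(S_i^{-1})_{ii}^{1/2}$. This shows that $1+b_{ii}^*$ lies between $(1+\zeta_i)^{-1}$ and $1+\zeta_i$. Now

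$$2\{b-\log(1+b)\}=2b^2\int_0^1\frac{s\,ds}{1+sb}.$$

Hence the $i$th term of (5) and $Q_{\Sigma_i}(t_i^*-t_i)$ are both within a factor $1+\theta_i$ of

$$Q_i^*:=Q_{S_i}(t_i^*-t_i).$$

Also $Q_i^*\le C(1+\zeta_i)$, because $Q_{S_i}(t_i)\le2(1+\xi_i)$ and similarly for $t_i^*$. Splitting according to the event $\{\theta_i>e\|\theta_i\|_{L^p}\}$, which has probability at most $e^{-p}$, gives

$$\mathbb E[\theta_iQ_i^*]\le C\varepsilon\,(\mathbb EQ_i^*+1/M).\tag{6}$$

*The risk.* Put $a:=\sum_i\mathbb E\,Q_{S_i}(\bar t_i-t_i)<\infty$ and $e_0:=\varepsilon(a+r/M)$. The form $Q_{S_i}$ depends only on $X$, and $t_i,t_i'$ are independent and identically distributed given $X$. Therefore $\sum_i\mathbb E\,Q_{S_i}(t_i'-t_i)=2a$. By (6),

$$\mathbb ED(K,\bar K)\le a+Ce_0,\qquad\mathbb ED(K,K')\ge2a-Ce_0,$$

and

$$\mathbb E\|\bar B+\bar B^\top\|_F^2=2\sum_i\mathbb E\,Q_{\Sigma_i}(\bar t_i-t_i)\le2a+Ce_0.$$

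Exchangeability gives $\mathbb E[f_S(K')-f_S(K)]=0$. The matrix $B'+B'^\top+B'^\top B'$ belongs to the normalized model space, and $\mathbb E[B'\mid K,X]=\bar B$. Thus (4) and (6) give

$$\begin{aligned}
\mathbb ED(K,K')&=\mathbb E\langle\tilde\Delta,B'+B'^\top+B'^\top B'\rangle\\
&\le\mathbb E\langle\tilde\Delta,\bar B+\bar B^\top\rangle+\sum_i\mathbb E[\gamma_i|b_i'|^2]\\
&\le\tfrac12\mathbb E\|\tilde\Delta\|_F^2+\tfrac12\mathbb E\|\bar B+\bar B^\top\|_F^2+Ce_0\;\le\;\frac nM+a+Ce_0.
\end{aligned}$$

Hence $a\le n/M+C\varepsilon(a+r/M)$. Since $r\le n$ and $\varepsilon$ is small, the Bayes risk is at most $\frac12\mathbb ED(K,\bar K)\le(1+C\varepsilon)\,n/(2M)$. ∎

The number of variables does not appear in the error term. For cycles of arbitrary length, for example, it suffices that $M\to\infty$. The next corollary shows that the sample size condition is exact for the class of graphs of bounded treewidth.

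**Corollary 1.** *Along any sequence of pairs $(w,M)$ with $w\ge1$ and $M\ge2$, the supremum of $\mathrm{NR}_{M,N}(L_G)$ over all $N\ge1$ and all graphs of treewidth at most $w$ tends to one if and only if $M/w\to\infty$.*

*Proof.* Sufficiency is Theorem 2. For necessity, apply (3) to the complete graph on $\min\{w+1,M\}$ vertices. ∎

## 5. Approximate conditional reducibility of linear subfamilies

The treewidth of a graph may be of order $n$, and a general linear space has no useful decomposable cover. In this section, we construct a local substitute. From now on,

$$\ell:=\log(2rM).$$

The first proposition localizes the parameter in a Kullback–Leibler ball.

**Proposition 2.** *Suppose that $C\sqrt n\,\ell^3\le m\le M$, and let $S$ be based on $m$ observations from $p_K$, where $K\in L^+$. With probability at least $1-e^{-8\ell}$,*

$$f_S(K')-f_S(K)\ge\frac12D(K,K')-\frac{Cn\ell^2}{m}\qquad\text{for all }K'\in L^+.$$

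*Proof.* See Appendix B. ∎

When $n\gg m$, this ball can contain matrices that are far apart in operator norm, so the loss is not approximately quadratic on it. The next proposition divides the ball into a small number of cells. In each cell, the *conditional* precision matrix given a few linear functions of $x$ is almost constant.

**Proposition 3.** *Let $K^\circ\in L^+$, $0<\varepsilon\le1/2$, $\varepsilon M\ge24$ and $0<\kappa\le\sqrt n$. There is a finite set $\mathcal N$ of pairs $(Z,F)$, where $Z\subset\mathbb R^r$ is a subspace and $F$ is a positive definite quadratic form on $Z$, such that*

$$\log\#\mathcal N\le\frac{C\kappa\sqrt n\,\ell^2}{\varepsilon^3},\qquad\operatorname{codim}Z\le\varepsilon\sqrt n+64\kappa.$$

*Every $K\in L^+$ with $D(K^\circ,K)\le\kappa$ satisfies, for some $(Z,F)\in\mathcal N$,*

$$(1-\varepsilon)F\preceq K|_Z\preceq(1+\varepsilon)F.\tag{7}$$

*Proof.* See Appendix B. ∎

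If $Z$ has codimension $k$, adding all quadratic forms in the $k$ linear functions that define $Z$ makes the model conditionally $2$-reducible. This adds at most $k(k+1)/2$ parameters, which is negligible when $k\ll\sqrt n$.

The loss is unbounded, so we also need a predictive density to use on exceptional events. Its analysis uses the dimension count behind the Barvinok–Pataki rank bound (see [6, 22]).

**Proposition 4.** *If $m\ge\sqrt{2n}$, there is a predictive density $q_0$ for one observation, based on $m$ observations, such that $\|\mathrm{KL}(p_K\|q_0)\|_{L^2}\le Cr^3$ for every $K\in L^+$.*

*Proof.* See Appendix C. ∎

## 6. Behavior of the minimax risk for general linear subfamilies

**Theorem 3.** *Let $L\subset S_r$ be any linear space of dimension $n$ with $L^+\neq\emptyset$, and put $\eta:=\sqrt n\log^4(2rM)/M$. If $\eta\le c$, then for every $N\ge1$,*

$$1\le\mathrm{NR}_{M,N}(L)\le1+C\eta^{1/6}.$$

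*Proof.* In the stated range, $\eta$ decreases in $M$. As in Theorem 2, it suffices to bound the Bayes risk of a finitely supported prior for $N=1$. Randomized predictive densities are allowed, because the loss is convex.

Put $\varepsilon:=C_1\eta^{1/6}$ with a large constant $C_1$, and take $c$ so small that $\varepsilon\le1/10$. Then $\varepsilon^6M=C_1^6\sqrt n\,\ell^4$. Divide the observations into three samples, of sizes $m:=\lceil\varepsilon M\rceil$, $m':=M-2m$ and $m$.

*Localization.* Draw $K'$ from the posterior given the first sample. By exchangeability, the inequality of Proposition 2 holds for both $(K,K')$ and $(K',K)$, except with probability $2e^{-8\ell}$. Adding the two inequalities gives

$$D(K',K)\le\frac{4Cn\ell^2}{m}\le\kappa:=\frac{\varepsilon^5\sqrt n}{\ell^2}.$$

Apply Proposition 3 with $K^\circ=K'$. It yields a set $\mathcal N$ with

$$\log\#\mathcal N\le C\varepsilon^2n,\qquad\operatorname{codim}Z\le C\varepsilon\sqrt n.$$

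Outside the exceptional event, one of its pairs satisfies (7).

*Prediction within a cell.* For each $(Z,F)\in\mathcal N$, choose coordinates $x=(x^1,x^2)$ with $Z=\{x^1=0\}$. Let $S$ now refer to the second sample. We predict $x^1$ by $N(0,S_{11})$, and $x^2$ given $x^1$ by $N(-\hat K_{22}^{-1}\hat K_{21}x^1,\hat K_{22}^{-1})$. Here $(\hat K_{21},\hat K_{22})$ minimizes the negative conditional log-likelihood

$$\langle S_{22},A_{22}\rangle+2\langle S_{21},A_{21}\rangle+\langle S_{11},A_{21}^\top A_{22}^{-1}A_{21}\rangle-\log|A_{22}|\tag{8}$$

over the closed convex set of blocks $(A_{21},A_{22})$ of matrices $A\in L$ with $(1-\varepsilon)F\preceq A_{22}\preceq(1+\varepsilon)F$. A minimizer exists if this set is nonempty and $S_{11}\succ0$. Otherwise, we use an arbitrary density. Denote the result by $q_{Z,F}$.

Consider a pair satisfying (7), chosen as a function of $(K,K')$. Normalize $K$ by a block triangular transformation that preserves $Z$. Let $H$ be the symmetric matrix with

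$$H_{11}=0,\qquad H_{21}=\hat K_{21},\qquad H_{22}=\hat K_{22}-I.$$

The constraint gives $\|H_{22}\|\le3\varepsilon$. Moreover, $H$ lies in a space of dimension at most $n$ that does not depend on the second sample. Let $P$ be the orthogonal projection onto this space.

Since $\operatorname{codim}Z\le c\varepsilon^2m'$ and $\varepsilon^2m'\ge C\ell$, we have $\|\Delta_{11}\|\le\varepsilon$ except with probability $e^{-8\ell}$. The true parameter is feasible, so the derivative of (8) at the minimizer in the direction $H$ is nonpositive. This reads

$$\langle I-\hat K_{22}^{-1},H_{22}\rangle+\bigl\langle S_{11},H_{21}^\top(\hat K_{22}^{-1}+\hat K_{22}^{-2})H_{21}\bigr\rangle\le\langle\Delta,H\rangle.$$

The left-hand side is at least $(1-C\varepsilon)\|H\|_F^2$. Hence $\|H\|_F\le(1+C\varepsilon)\|P\Delta\|_F$. The loss of the conditional prediction is

$$\frac12\bigl\{D(\hat K_{22})+\operatorname{tr}(H_{21}^\top\hat K_{22}^{-1}H_{21})\bigr\}\le\frac{1+C\varepsilon}{4}\|P\Delta\|_F^2.$$

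The loss for $x^1$ is at most $C\|\Delta_{11}\|_F^2$.

Let $\mathcal E$ be the event on which neither exception occurs, so that $\mathbb P(\mathcal E^c)\le3e^{-8\ell}$. By (4),

$$\mathbb E\bigl[\mathrm{KL}(p_K\|q_{Z,F})\,1_{\mathcal E}\bigr]\le(1+C\varepsilon)\frac n{2m'}+\frac{C\varepsilon^2n}{m'}.\tag{9}$$

*Aggregation.* Construct the density $q_0$ of Proposition 4 from the second sample. Give it prior weight $\varepsilon^2$, and divide the remaining weight equally among the densities $q_{Z,F}$. Form the Bayesian predictive densities for this finite family after $0,1,\dots,m$ observations of the third sample, and let $\bar q$ be their average. This is the progressive mixture (see [5, 26]).

Condition on $K$, $K'$ and the first two samples. Convexity and the chain rule give

$$\mathbb E\,\mathrm{KL}(p_K\|\bar q)\le\mathrm{KL}(p_K\|q)+\frac{\log\{1/\operatorname{weight}(q)\}}{m+1}$$

for every member $q$ of the family. On $\mathcal E$, take the member in (9). Its penalty is at most $C\varepsilon n/M$. On $\mathcal E^c$, take $q_0$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is at most

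$$Ce^{-4\ell}\{r^3+\log(1/\varepsilon)\}\le CM^{-3}.$$

The total risk is at most $(1+C\varepsilon)\,n/(2M)$. ∎

For a graphical model, $r\le n$. Theorem 3 therefore shows that, for each fixed $\delta>0$, the minimax risk is asymptotic to $\frac n2\log(1+N/M)$ uniformly over all graphs when $n\to\infty$ and $M\ge n^{1/2+\delta}$. The exponent $1/2$ cannot be lowered. Indeed, $r$ is of order $\sqrt n$ for the Wishart family, and (3) keeps the normalized risk away from one when $M\ge r\ge2$ is of that order. In this sense, the unrestricted Wishart family needs as many observations as any linear subfamily of the same dimension, up to a logarithmic factor.

We do not know whether the logarithmic factor in Theorem 3 can be removed, and the exponents in the error terms are not claimed to be optimal. The upper bounds pass through Lemma 1, so they determine the minimax value but do not provide an efficient algorithm that attains it.

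## Appendices

## A. Minimax theorem and generic extreme rays

*Proof of Lemma 1.* Let $b$ be the supremum of the Bayes risks. Clearly $b\le R_{M,N}(L)$, so suppose that $b<\infty$. Choose finite sets $\Theta_j$ increasing to a dense subset of $L^+$. The risk is convex in $q$. The minimax theorem for finite parameter sets therefore gives $q_j$ with risk at most $b+1/j$ on $\Theta_j$.

Komlós's theorem [17] states that a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost everywhere. Apply it to $q_j$, with a fixed normal measure in $X$ and Lebesgue measure in $Y$. The means $\bar q_j$ converge to some $q$ with $\int q\,dY\le1$.

Since $\mathbb E_K[\bar q_j/p_K(Y)]\le1$, the variables $\log^+\{\bar q_j/p_K(Y)\}$ are uniformly integrable. For $K$ in the dense set, discard the finitely many $q_j$ with $K\notin\Theta_j$, which does not change the limit. Convexity and Fatou's lemma then bound the risk of $q$ at $K$ by $b$.

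Increase $q$ to a probability density. Its risk is the integral of the nonnegative function

$$p_K(X)\bigl\{p_K(Y)\log(p_K(Y)/q)-p_K(Y)+q\bigr\},$$

and is thus lower semicontinuous in $K$. The bound extends to all of $L^+$. ∎

*Proof of Proposition 1.* Let $\mathcal K:=\{K\in L:K\succeq0,\ \operatorname{tr}K=1\}$, and put $h(s):=\min_{K\in\mathcal K}\langle s,K\rangle$ for $s\in L$. This function is concave and semialgebraic, so it is of class $C^2$ on a nonempty open set $O$. There the minimizer is unique and equals $K(s):=\nabla h(s)$. After shrinking $O$, we may assume that the matrix $K(s)$ and the differential $dK(s)$ have constant ranks.

Fix $s_0\in O$, and put $K_0:=K(s_0)$. This is an extreme point of $\mathcal K$. It is therefore singular, and every element of $L$ supported on its range is a multiple of it. Choose orthogonal coordinates in which $K_0=\operatorname{diag}(A_0,0)$ with $A_0\succ0$. The statement about multiples gives $n=1+\dim\mathcal B+\dim L'$.

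Let $P_L$ be the orthogonal projection onto $L$. Since $L^+\ne\emptyset$, semidefinite duality gives

$$s=h(s)P_LI+P_L\Lambda$$

for some $\Lambda\succeq0$ with $\langle\Lambda,K(s)\rangle=0$. If $K(s)=K_0$, then $\Lambda$ is supported on the $zz$ block. The fiber $\{s\in O:K(s)=K_0\}$ thus lies in a linear space of dimension at most $1+\dim L'$. By the constant rank theorem,

$$\operatorname{rank}dK(s_0)\ge n-1-\dim L'=\dim\mathcal B.$$

For $v\in L$, let $A(t)$, $B(t)$ and $\Omega(t)$ be the $uu$, $uz$ and $zz$ blocks of $K(s_0+tv)$. Constancy of the matrix rank gives $\Omega(t)=B(t)^\top A(t)^{-1}B(t)$ for small $t$. Hence $\dot\Omega(0)=0$ and $\dot B(0)\in\mathcal B$. Also

$$\dot B(0)^\top A_0^{-1}\dot B(0)=\lim_{t\to0}\Omega(t)/t^2\in L'.$$

If $\dot B(0)=0$, then $dK(s_0)v$ is a multiple of $K_0$ with trace zero, and so it vanishes. Taking the $uz$ block is therefore injective on the range of $dK(s_0)$. By the rank bound, it maps this range onto $\mathcal B$. Thus $B^\top A_0^{-1}B\in L'$ for all $B\in\mathcal B$. A linear change of $u$ makes $A_0=I_k$. ∎

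## B. Localization and covering

We use three standard results.

**(F1)** Let $\Gamma$ be a centered Gaussian $d_1\times d_2$ matrix with $\|\mathbb E\Gamma\Gamma^\top\|\le v$ and $\|\mathbb E\Gamma^\top\Gamma\|\le v$. Then $\|\Gamma\|$ has $L^q$ norm at most $C\sqrt{qv}$ for $q\ge1+\log(d_1+d_2)$ (see [25, Theorem 1.5]).

**(F2)** Consider a vector whose entries are polynomials of degree at most two in Gaussian variables. For $q\ge2$, the $L^q$ norm of its Euclidean length is at most $q$ times the $L^2$ norm (hypercontractivity; see [15, Chapter 5]).

**(F3)** Let $g$ be standard normal in $\mathbb R^n$. A set $\mathcal T$ with $\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle\le\omega$ is covered by at most $\exp(C\omega^2/t^2)$ Euclidean balls of radius $t$. If a seminorm of $g$ has mean at most $\omega$, the Euclidean unit ball is covered by at most that many balls of radius $t$ in the seminorm. These are the Sudakov and dual Sudakov inequalities (see [18, Section 3.3]).

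The first lemma plays the role of deleting the vertices of high degree from a graph.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $d:=3\sqrt n\,\ell/\varepsilon$. There are an orthogonal projection $\Pi$ on $\mathbb R^r$ of corank at most $\varepsilon\sqrt n$ and symmetric matrices $B_a=\Pi B_a\Pi$, $1\le a\le n$, such that*

$$\Bigl\|\sum_aB_a^2\Bigr\|\le d,\qquad\Bigl\|\sum_av_aB_a\Bigr\|_F\le|v|\quad(v\in\mathbb R^n).$$

*With $\mathcal PA:=\sum_a\langle B_a,A\rangle B_a$, we also have $\|\Pi A\Pi-\mathcal PA\|_F\le e^{-\ell}\|A\|_F$ for $A\in L$.*

*Proof.* Put $\lambda:=e^{-2\ell}$. For a projection $\Pi$, define $\mathcal A_\Pi A:=\Pi A\Pi$ and $\Lambda_\Pi:=\lambda I+\mathcal A_\Pi^*\mathcal A_\Pi$ on $L$. Choose $\Pi$ to minimize

$$\log\det\Lambda_\Pi+d\operatorname{corank}\Pi.$$

The eigenvalues of $\Lambda_\Pi$ lie in $[\lambda,1+\lambda]$. Comparison with $\Pi=I$ gives $d\operatorname{corank}\Pi\le n\log(1+1/\lambda)\le3n\ell$.

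For an orthonormal basis $(A_a)$ of $L$, put $B_a:=\mathcal A_\Pi\Lambda_\Pi^{-1/2}A_a$. The map $\mathcal A_\Pi\Lambda_\Pi^{-1/2}$ is a contraction. On $L$, the map $\mathcal A_\Pi-\mathcal P=\lambda\mathcal A_\Pi\Lambda_\Pi^{-1}$ has norm at most $\sqrt\lambda$. These facts prove the last two assertions.

Let $y$ be a unit vector in the range of $\Pi$, and put $\Pi':=\Pi-yy^\top$. For symmetric $B=\Pi B\Pi$, we have $\|B\|_F^2-\|\Pi'B\Pi'\|_F^2\ge|By|^2$. Concavity of $\log\det$ gives

$$\log\det\Lambda_{\Pi'}-\log\det\Lambda_\Pi\le-\operatorname{tr}\{\Lambda_\Pi^{-1}(\Lambda_\Pi-\Lambda_{\Pi'})\}\le-\sum_a|B_ay|^2.$$

The minimality of $\Pi$ implies $\sum_a|B_ay|^2\le d$. ∎

**Lemma 3.** *In the setting of Lemma 2, let $\Gamma$ be a centered Gaussian $r\times j$ matrix, with $j\le M$, whose covariance operator is at most the identity. Put $W:=\mathcal P(\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top)$. Then $\mathbb E\|W\|_F^2\le2jn$, and $\|W\|$ has $L^q$ norm at most $Cq(\sqrt{dj}+d)$ for $q\ge2\ell+1$.*

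*Proof.* Each $\langle B_a,\Gamma\Gamma^\top\rangle$ has variance at most $2j\|B_a\|_F^2\le2j$. This proves the first assertion.

Let $\Gamma'$ be an independent copy of $\Gamma$. By Jensen's inequality, we may replace $\mathbb E\Gamma\Gamma^\top$ by $\Gamma'\Gamma'^\top$ when bounding the $L^q$ norm. The matrices $(\Gamma\pm\Gamma')/\sqrt2$ are again independent copies of $\Gamma$. It therefore suffices to bound

$$2\sum_a\langle B_a\Gamma,\Gamma'\rangle B_a.$$

Let $\mathbf G$ be the linear map $v\mapsto\sum_av_aB_a\Gamma$. Given $\Gamma$, the coefficients $\langle B_a\Gamma,\Gamma'\rangle$ are Gaussian with covariance at most $\|\mathbf G\|^2I$. By (F1), the conditional $L^q$ norm is at most $C\sqrt{qd}\,\|\mathbf G\|$.

The map $\mathbf G$ is itself a centered Gaussian $rj\times n$ matrix. Lemma 2 gives

$$\mathbb E\|\mathbf Gv\|_F^2\le j|v|^2,\qquad\mathbb E|\mathbf G^\top A|^2\le\sum_a\|B_aA\|_F^2\le d\|A\|_F^2.$$

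By (F1) again, $\|\mathbf G\|$ has $L^q$ norm at most $C\sqrt q(\sqrt j+\sqrt d)$. ∎

*Proof of Proposition 2.* Normalize $K$, and apply Lemma 2 with $\varepsilon=1$. Let block 1 be the kernel of $\Pi$, of dimension $k\le\sqrt n$, and let block 2 be its range. Write $X_1$ and $X_2$ for the corresponding parts of the data matrix.

Let $\Gamma$ be the orthogonal projection of $\Delta_{21}=-X_2X_1^\top/m$ onto $\{A_{21}:A\in L\}$. Define

$$\bar\Gamma:=\mathbb E[\Gamma\Gamma^\top\mid X_1],\qquad F:=\Delta_{22}+8(\Gamma\Gamma^\top-\bar\Gamma),\qquad W:=\mathcal PF+8\bar\Gamma.$$

By Lemma 2, there is $F'\in L$ with $\|F'\|_F\le e^{-\ell}\|F\|_F$ such that

$$\langle\Delta_{22}+8\Gamma\Gamma^\top,A_{22}\rangle=\langle W,A_{22}\rangle+\langle F',A\rangle\qquad(A\in L).\tag{10}$$

We claim that, with probability at least $1-e^{-8\ell}$,

$$\max\{\|\Delta_{11}\|,\|W\|,\|F'\|\}\le\frac18,\qquad\|\Delta_{11}\|_F^2+\|\Gamma\|_F^2+\|W\|_F^2+\|F'\|_F^2\le\frac{Cn\ell^2}{m}.\tag{11}$$

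We use Markov's inequality in $L^q$ with $q:=8\ell+3$, so that each of the fewer than twenty bounds below fails with probability at most $e^{-q}$.

First, $\|\Delta_{11}\|\le1/8$, because $m\ge C(k+q)$. Condition on $X_1$ with this property. Then $\Gamma$ is centered Gaussian in a space of dimension at most $n$, with covariance at most $2I/m$. Hence $\|\bar\Gamma\|\le2k/m$ and $\operatorname{tr}\bar\Gamma\le2n/m$.

Apply Lemma 3 to $X_2$ and to $\sqrt{m/2}\,\Gamma$. It gives

$$\|W\|\le\frac{C\ell(\sqrt{dm}+d)}{m}+\frac{16k}{m}\le\frac18,$$

since $d=3\sqrt n\,\ell$ and $m\ge C\sqrt n\,\ell^3$.

The mean of $\|\Delta_{11}\|_F^2$, and the conditional means of $\|\Gamma\|_F^2$ and $\|W\|_F^2$, are at most $Cn/m$. By (F2), these three quantities are at most $Cn\ell^2/m$. Similarly, $\|\Delta_{22}\|_F\le Cr\ell/\sqrt m$. Since $n\ell^2/m\le\sqrt n\le r$, we get $\|F\|_F\le Cr$ and $\|F'\|_F\le C/M$. This proves (11).

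Now let $K'=I+H\in L^+$. Put $Q:=\operatorname{tr}(K'_{12}K_{22}'^{-1}K'_{21})$ and $\Xi:=K'_{11}-K'_{12}K_{22}'^{-1}K'_{21}$. Then

$$D(K')=D(K'_{22})+Q+D(\Xi).$$

We have $2\langle\Gamma,K'_{21}\rangle\le Q/8+8\langle\Gamma\Gamma^\top,K'_{22}\rangle$. Together with $\|\Delta_{11}\|\le1/8$ and (10), this gives

$$\langle\Delta,H\rangle\le\frac Q4+8\|\Gamma\|_F^2+\langle\Delta_{11},\Xi-I\rangle+\langle W,K'_{22}-I\rangle+\langle F',K'-I\rangle.$$

For symmetric $A$ with $\|A\|\le1/8$,

$$\sup_{\Omega\succ0}\Bigl\{\langle A,\Omega-I\rangle-\frac14D(\Omega)\Bigr\}=-\operatorname{tr}A-\frac14\log|I-4A|\le4\|A\|_F^2.$$

Apply this to the last three terms and use (11). We obtain $\langle\Delta,H\rangle\le\frac12D(K')+Cn\ell^2/m$, and (4) completes the proof. ∎

*Proof of Proposition 3.* Normalize $K^\circ$, and apply Lemma 2 with the given $\varepsilon$. Put $v(H):=(\langle B_a,H\rangle)_a\in\mathbb R^n$, so that $|v(H)|\le\|H\|_F$. By (F1),

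$$\omega:=\mathbb E\Bigl\|\sum_ag_aB_a\Bigr\|\le C\sqrt{d\ell}.$$

Suppose that $K=I+H$ and $D(K)\le\kappa$. We have $t-\log(1+t)\ge\frac14\min\{t^2,|t|\}$ for $t>-1$. Splitting the spectrum of $H$ at $1$ gives $H=H'+H''$, where $\|H'\|_F\le2\sqrt\kappa$ and $H''$ has trace norm at most $4\kappa$.

The image of this trace-norm ball under $v$ has Gaussian width $4\kappa\omega$. By (F3), it is covered by $\exp(C\kappa\omega^2)$ Euclidean balls of radius $\sqrt\kappa$. The concentric balls of radius $3\sqrt\kappa$ cover all the vectors $v(H)$. By (F3) again, each of them is covered by $\exp(C\kappa\omega^2/\varepsilon^2)$ balls of radius $\varepsilon/8$ in the seminorm $v\mapsto\|\sum_av_aB_a\|$. Discard the balls that contain no $v(H)$. The logarithm of the number of remaining centers is at most $C\kappa\sqrt n\,\ell^2/\varepsilon^3$.

For a center $v$, put $F_v:=\Pi+\sum_av_aB_a$. Suppose that $v(H)$ lies in its ball. Since $\|H\|_F\le2\sqrt\kappa+4\kappa\le6r$, Lemma 2 gives

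$$\|\Pi K\Pi-F_v\|\le\frac\varepsilon8+6re^{-\ell}\le\frac\varepsilon4.$$

Let $Z$ be spanned by the eigenvectors of $F_v$ with eigenvalue at least $1/2$, and put $F:=F_v|_Z$. Then (7) holds.

On the orthogonal complement of $Z$ in the range of $\Pi$, the quadratic form $K$ is less than $3/4$. Each eigenvalue of $K$ below $3/4$ contributes at least $1/64$ to $D(K)$. This complement therefore has dimension at most $64\kappa$. ∎

## C. A predictive density with uniformly bounded loss moments

*Proof of Proposition 4.* If $m>r$, use only $r$ observations and replace $m$ by $r$. Put $W_j:=\sum_{i\le j}x_ix_i^\top$. Let $\hat K$ minimize $\langle W_m,K\rangle-\log|K|$ over $L^+$, and use the multivariate Cauchy density

$$q_0(y):=\Gamma\Bigl(\frac{r+1}2\Bigr)\pi^{-(r+1)/2}\,|\hat K|^{1/2}(1+y^\top\hat Ky)^{-(r+1)/2}.$$

This construction is equivariant, so we normalize the true parameter. Put

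$$\alpha:=\min\{\langle W_m,A\rangle:A\in L,\ A\succeq0,\ \operatorname{tr}A=1\}.$$

If $\alpha>0$, then $\hat K$ exists. The likelihood equations in the directions $\hat K$ and $I$ give $\langle W_m,\hat K\rangle=r$ and $\operatorname{tr}\hat K^{-1}=\operatorname{tr}W_m$. Hence $\operatorname{tr}\hat K\le r/\alpha$. Jensen's inequality and the arithmetic–geometric mean inequality give

$$\mathrm{KL}(p_I\|q_0)\le C+\frac r2\log^+\frac{\operatorname{tr}W_m}{r}+r\log\Bigl(1+\frac r\alpha\Bigr).$$

It suffices to show that $\|\log^+(1/\alpha)\|_{L^2}\le Cr\log2r$.

For the analysis, extend the sample to $r$ observations. For $m\le j<r$, let $\rho_j\in[0,1]$ be the largest number such that $\langle W_j,A\rangle\ge\rho_j\langle W_{j+1},A\rangle$ for all positive semidefinite $A\in L$. Then

$$\alpha\ge\lambda_{\min}(W_r)\prod_{j=m}^{r-1}\rho_j.$$

We have $\lambda_{\min}(W_r)\ge|W_r|/(\operatorname{tr}W_r)^{r-1}$, and $|W_r|$ is a product of $r$ independent chi-squared variables. Thus $\log^+\{1/\lambda_{\min}(W_r)\}$ has $L^2$ norm at most $Cr\log2r$.

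The pair $(W_{j+1},W_j)$ has the same distribution as $(XX^\top,X(I-uu^\top)X^\top)$. Here $X$ is a standard Gaussian $r\times(j+1)$ matrix, and $u$ is an independent uniform unit vector. Since $\dim S_{j+1}>n$, for each $X$ there is $F\in S_{j+1}$ with $\|F\|_F=1$ that is orthogonal to $X^\top LX$.

If $A\in X^\top LX$ is positive semidefinite with trace one, then

$$(u^\top Fu)^2=\langle F,uu^\top-A\rangle^2\le\|uu^\top-A\|_F^2\le2(1-u^\top Au).$$

In this representation, therefore, $\rho_j\ge(u^\top Fu)^2/2$.

Write $u=g/|g|$ with $g$ standard normal, and diagonalize $F$. One eigenvalue has absolute value at least $r^{-1/2}$. Conditioning on the other coordinates of $g$ gives

$$\mathbb P(|g^\top Fg|\le t\mid X)\le C(t\sqrt r)^{1/2}.$$

Hence $\|\log\rho_j\|_{L^2}\le C\log2r$. Summing over $j$ proves the required bound, and also shows that $\alpha>0$ almost surely. ∎
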